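# The Second-Order Efficiency Bound for Doubly Robust Estimators when Both Models are Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust (DR) estimators of a mean under covariate shift share one asymptotic variance when the propensity score (PS) and outcome regression (OR) models are both correct. Yet the propensity score augmented (PAD) estimator of Lyu and Liu (2023) appears slightly more precise than its competitor even then. We ask which estimator really wins this tie. We derive the sharp lower bound on the $n^{-2}$ term of the mean squared error, over all estimators that are nearly unbiased under either model. The bound is attained by jackknifing the classical DR estimator with likelihood-based nuisance fits. Every other smooth DR estimator exceeds it by an explicit amount, which we compute for covariate balancing, targeted likelihood and PAD. For linear outcomes, PAD's advantage becomes a loss of exactly the same size once bias is removed. Finally, in a Gaussian model with dimension proportional to the sample size, where these effects are of first order, we find the exact limiting minimum variance under double unbiasedness.

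## 1 Introduction

### 1.1 Background

When both working models are correct, the way they are fitted does not affect the limiting distribution of a DR estimator. A large literature uses this freedom to improve behavior when one model is wrong. Lyu and Liu (2023) use it to lower the variance under a wrong PS model, and they prove that PAD is equivalent to the standard estimator when both models are correct.

Their simulations hint at more. With a Gaussian outcome and both models correct, their Table 2 gives PAD a relative efficiency of 1.04 at $n=500$ and 1.02 at $n=1000$. These figures carry Monte Carlo error, but they suggest an effect of relative order $1/n$. Is PAD better than an estimator that is already efficient? More generally, is there a best DR estimator when both models are correct, and what do the others lose?

### 1.2 Problem setup

We observe $n$ independent copies of $(X,Y)$ from a source law and, independently, $N$ copies of $X$ from a target law. The ratio $\kappa=n/N$ is fixed, and the first coordinate of $X\in\mathbb R^d$ is one. For a pair of laws $Q=(Q_S,Q_T)$, let $r_Q$ be the target-to-source density ratio of $X$, and let $m_Q$ be the source regression function. The estimand is $\mu(Q)=\int m_Q\,dQ_T$, the counterfactual mean in the average treatment effect on the treated. With a known link $g$, the working models are
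$$\mathcal M_{\rm PS}=\{Q:r_Q=e^{X^\top\gamma}\text{ for some }\gamma\},\qquad \mathcal M_{\rm OR}=\{Q:m_Q=g(X^\top\alpha)\text{ for some }\alpha\}.$$

We evaluate mean squared error (MSE) at a law $P$ in both models, with coefficients $\gamma_0,\alpha_0$. At $P$ we write $r,m,\mu$ and
$$\epsilon=Y-m,\qquad v={\rm Var}(Y\mid X),\qquad \dot g=g'(X^\top\alpha_0),\qquad \omega=r/(r+\kappa).$$
Population means are $E_S,E_T$, and sample means are $\hat E_S,\hat E_T$. The first-order efficiency bound is $V=E_Sr^2v+\kappa{\rm Var}_T\,m$ (Hahn, 1998; Robins and Rotnitzky, 2001).

### 1.3 Related literature

Refinements of the DR estimator of Robins et al. (1994) include targeted likelihood (van der Laan and Rubin, 2006), intrinsically efficient fitting (Cao et al., 2009; Tan, 2010), covariate balancing (Zhao and Percival, 2017) and PAD. Their efficiency guarantees are of first order.

The closest higher-order comparison is that of Graham et al. (2012), who compare the $n^{-1}$ biases of inverse probability tilting and augmented weighting estimators. Rothe and Firpo (2019) study second-order terms with nonparametric nuisance fits. Kelley and Wager (2026) give higher-order expansions for regression adjustment estimators. To our knowledge, no second-order lower bound is known over $\mathcal M_{\rm PS}\cup\mathcal M_{\rm OR}$.

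Our tools come from classical higher-order theory: the inequality of Bhattacharyya (1946), the deficiency of Hodges and Lehmann (1970), and comparison at equal bias (Pfanzagl and Wefelmeyer, 1978). Newey and Smith (2004) prove higher-order efficiency of bias-corrected empirical likelihood. Robins et al. (2008) relate Bhattacharyya bounds to higher-order influence functions. Hahn et al. (2024) show that the usual bias corrections of a given efficient estimator share one higher-order variance. These results do not identify a best DR estimator, because the union of two models is singular at $P$, and the maximum likelihood estimator of $\mu$ within either model is in general not DR.

In proportional dimensions, Jiang et al. (2022) find variance inflation for a particular DR estimator, and Chen et al. (2024) construct moment estimators for Gaussian designs.

### 1.4 Our contribution

Theorem 1 gives the second-order bound and an estimator attaining it. The lower bound assumes nothing about the form of the estimator. Theorem 2 shows that the second-order loss of a smooth DR estimator is determined by its first-order behavior under either kind of misspecification. Theorem 3 evaluates this loss for existing methods and repairs PAD. Theorem 4 solves a Gaussian version of the problem in proportional dimensions.

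## 2 Method

### 2.1 Doubly robust estimators

Given fitted functions $\hat r=e^{X^\top\hat\gamma}$ and $\hat m=g(X^\top\hat\alpha)$, the usual DR estimator is
$$\hat E_S\,\hat r\,(Y-\hat m)+\hat E_T\,\hat m.\tag{1}$$
Covariate balancing chooses $\hat\gamma$ so that $\hat E_S\hat rX=\hat E_TX$.

We describe PAD with working variance $\hat v=g'(X^\top\hat\alpha)$, the choice made in the simulations of Lyu and Liu. For a basis $\Phi(X)\in\mathbb R^K$ with $K>d$, put $\hat\Psi=\Phi-\hat E_T\Phi\hat v/\hat E_T\hat v$ and
$$\hat\Sigma=\hat E_S\hat v\hat\Psi\hat\Psi^\top,\quad \hat A=\hat E_S\hat v\hat\Psi X^\top,\quad \hat b=\hat E_S\hat v\hat r\hat\Psi,\quad \hat e=\hat E_S\hat\Psi(Y-\hat m).$$
PAD replaces $\hat r$ by $\hat r+\hat\Psi^\top\hat\beta$, where $\hat\beta$ minimizes $\hat E_S\hat v(\hat r+\hat\Psi^\top\beta)^2$ subject to $\hat A^\top\beta=0$. The remaining term of their objective is constant under this constraint. Thus $\hat\beta=-\hat\Omega\hat b$, and PAD adds to (1) the term
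$$-\hat b^\top\hat\Omega\hat e,\qquad \hat\Omega=\hat\Sigma^{-1}-\hat\Sigma^{-1}\hat A(\hat A^\top\hat\Sigma^{-1}\hat A)^{-1}\hat A^\top\hat\Sigma^{-1}.\tag{2}$$
The same symbols without hats denote population values.

### 2.2 Expansion of the estimand under correct models

A *score* is a pair $s=(s_S(X,Y),s_T(X))$ of centered, square-integrable functions. Define
$$\langle s,s'\rangle=E_Ss_Ss_S'+\kappa^{-1}E_Ts_Ts_T',\qquad \ell_s=s_T-E_S(s_S\mid X),\qquad f_s=E_S(\epsilon s_S\mid X).$$
Here $\ell_s$ and $f_s$ are the derivatives of $\log r_Q$ and $m_Q$ in the direction $s$. If $dQ=(1+s)dP$, then $m_Q=m+f_s/\{1+E_S(s_S\mid X)\}$. Hence
$$\mu(Q)=\mu+\langle\phi,s\rangle+E_T\frac{\ell_sf_s}{1+E_S(s_S\mid X)},\qquad \phi=(r\epsilon,\ \kappa(m-\mu)).\tag{3}$$
So $V=\langle\phi,\phi\rangle$, and the Hessian of the estimand is $H(s,s')=E_T(\ell_sf_{s'}+\ell_{s'}f_s)$.

The score space is an orthogonal sum $\mathcal X\oplus\mathcal Y$. Scores in $\mathcal X$ depend only on $X$. Scores in $\mathcal Y$ have $s_T=0$ and $E_S(s_S\mid X)=0$. Let
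$$\mathcal X_0=\{x\in\mathcal X:\ell_x\in{\rm span}(X)\},\qquad \mathcal Y_0=\{y\in\mathcal Y:f_y\in{\rm span}(\dot gX)\},$$
and let $\mathcal X_1,\mathcal Y_1$ be their orthogonal complements in $\mathcal X,\mathcal Y$. Directions in $\mathcal X_1$ violate the PS model, and directions in $\mathcal Y_1$ violate the OR model. The tangent spaces of $\mathcal M_{\rm PS}$ and $\mathcal M_{\rm OR}$ are $\mathcal X_0\oplus\mathcal Y$ and $\mathcal X\oplus\mathcal Y_0$.

This decomposition explains our results. The two tangent spaces span all scores, so double robustness determines the first derivative of an estimator. It also determines the second derivative, except on the block $\mathcal X_1\times\mathcal Y_1$. The second-order variance is half the squared norm of the second derivative. The best estimator should therefore vanish on the free block.

### 2.3 The jackknifed likelihood estimator

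For any estimator $\hat\mu$, let $\bar\mu_S$ and $\bar\mu_T$ be its averages over deletion of one source or one target observation. The constant $\kappa$ is not changed upon deletion. The jackknife is
$$\hat\mu^J=\hat\mu-(n-1)(\bar\mu_S-\hat\mu)-(N-1)(\bar\mu_T-\hat\mu).$$

**Algorithm 1.**

- **[Step 1]** Fit $\gamma$ by logistic regression of population membership on $X$ with offset $-\log\kappa$. That is, solve
$$\hat E_S\frac{Xe^{X^\top\gamma}}{\kappa+e^{X^\top\gamma}}=\hat E_T\frac{X}{\kappa+e^{X^\top\gamma}}.$$
- **[Step 2]** Fit $\alpha$ by solving the quasi-likelihood equation $\hat E_Sw(X)X\{Y-g(X^\top\alpha)\}=0$, where $w$ is a fixed positive weight.
- **[Step 3]** Compute (1), call it $\hat\mu_{\rm ML}$, and return $\hat\mu^J_{\rm ML}$.

## 3 Asymptotic analysis

**Assumption 1.** $X$, $Y$ and $\Phi$ are bounded. The link $g$ is infinitely differentiable with $g'>0$.

**Assumption 2.** Both models hold at $P$, the matrix $E_SXX^\top$ is nonsingular, and $v$ is bounded away from zero.

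**Assumption 3.** The weight in Algorithm 1 satisfies $w\propto\dot g/v$.

**Remark 1.** Assumption 3 holds with $w=1$ for every logistic model with binary $Y$, and for homoscedastic linear models. The lower bound does not use it.

We call an estimator *doubly unbiased* at $P$ if, for some $\varepsilon>0$,
$$\sup\big\{|E_Q\hat\mu-\mu(Q)|:\ Q\in\mathcal M_{\rm PS}\cup\mathcal M_{\rm OR},\ \|dQ/dP-1\|_\infty\le\varepsilon\big\}=O(n^{-3/2-\varepsilon}).\tag{4}$$
This condition plays the role that regularity plays at first order. Remark A1 shows that no bound exists if the rate is relaxed to $O(n^{-3/2})$.

Put $I_1=E_S\omega XX^\top$ and $I_2=E_S(\dot g^2/v)XX^\top$. For a vector function $h(X)$, define
$$\begin{aligned}R_1(h)&=E_S\,r(r+\kappa)hh^\top-(E_ThX^\top)I_1^{-1}(E_TXh^\top),\\ R_2(h)&=E_S\,vhh^\top-(E_S\dot ghX^\top)I_2^{-1}(E_S\dot gXh^\top).\end{aligned}$$
The second-order constant is
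$$D={\rm tr}(I_1^{-1}E_Sr^2vXX^\top)-(1+\kappa)E_Sr^2v+{\rm tr}\{I_2^{-1}R_1(\dot gX)\}.\tag{5}$$

**Theorem 1.** *Under Assumptions 1–3, the following hold.*

*(i)* **Lower bound.** *Every estimator that is doubly unbiased at $P$ satisfies*
$${\rm MSE}(\hat\mu)\ge \frac Vn+\frac D{n^2}+o(n^{-2}).$$

*(ii)* **Attainment.** *The estimator $\hat\mu^J_{\rm ML}$ is doubly unbiased and attains equality.*

*(iii)* **Uniqueness.** *Any doubly unbiased estimator attaining equality satisfies $E(\hat\mu-\hat\mu^J_{\rm ML})^2=o(n^{-2})$.*

To compare existing methods, call a bounded functional $T$ *smooth* at $P$ if $T(Q)=F(z(Q))$ whenever $z(Q)$ lies in a ball around $z(P)$. Here $z(Q)=E_{Q_S}\xi+E_{Q_T}\xi$, the map $\xi$ sends labeled source and target observations boundedly into a separable Hilbert space, and $F$ has four bounded derivatives. A *smooth DR estimator* is $T(\hat P)$, where $\hat P$ is the pair of empirical laws and $T(Q)=\mu(Q)$ on both models near $P$.

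This class covers estimators built from smooth estimating equations with nonsingular Jacobian, after truncation to a large interval. To see this, let $\xi$ list the estimating functions as elements of a high-order Sobolev space in the parameter, and apply the implicit function theorem.

Let $T''$ be the Hessian of $s\mapsto T((1+s)P)$ at zero. Let $\{x_j\}$ and $\{y_k\}$ be orthonormal bases of $\mathcal X_1$ and $\mathcal Y_1$ consisting of bounded scores. Define the *excess*
$$\mathcal E(\hat\mu)=\sum_{j,k}T''(x_j,y_k)^2.$$

**Theorem 2.** *Under Assumptions 1–3, let $\hat\mu$ be a smooth DR estimator.*

*(i)* **Exact loss.** *The jackknife $\hat\mu^J$ is doubly unbiased, and*
$${\rm MSE}(\hat\mu^J)=V/n+\{D+\mathcal E(\hat\mu)\}/n^2+o(n^{-2}).$$

*(ii)* **Comparison at equal bias.** *The estimator $\hat\mu^J_{\rm ML}+\hat\mu-\hat\mu^J$ has the same bias as $\hat\mu$, up to $O(n^{-2})$, on both models near $P$. Its MSE is smaller than that of $\hat\mu$ by $\mathcal E(\hat\mu)/n^2+o(n^{-2})$.*

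*(iii)* **Reciprocity.** *For a bounded score $s$, the asymptotic variance of $n^{1/2}(\hat\mu-\hat\mu_{\rm ML})$ under $(1+ts)P$ has the form $t^2\nu(s)+o(t^2)$, and*
$$\sum_j\nu(x_j)=\mathcal E(\hat\mu)=\sum_k\nu(y_k).$$

The ratio $\mathcal E/V$ is the Hodges–Lehmann deficiency: the number of additional source observations needed to match the bound, with $N$ increased in proportion. By (iii), a smooth modification aimed at a slightly wrong PS model changes the estimator by the same total amount under a slightly wrong OR model. That total is its loss when both models are correct.

**Theorem 3.** *Under Assumptions 1–3, the following hold.*

*(i)* **Other nuisance fits.** *Replace one fit in Algorithm 1 by a smooth estimator that is consistent under its own model. Let $\Delta_\gamma$ or $\Delta_\alpha$ be the resulting increase in that fit's asymptotic covariance. Then, respectively,*
$$\mathcal E={\rm tr}\{\Delta_\gamma R_2(rX)\}\qquad\text{or}\qquad \mathcal E={\rm tr}\{\Delta_\alpha R_1(\dot gX)\}.$$
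*For covariate balancing, $\Delta_\gamma=M^{-1}R_1(X)M^{-1}$ with $M=E_TXX^\top$. Its excess is strictly positive if $v\propto\dot g$ and $r(X)$ takes more than $d$ values.*

*(ii)* **Targeted likelihood.** *Update the OR fit of Algorithm 1 to $\hat m=g(X^\top\hat\alpha+\hat\zeta\hat r)$, where $\hat\zeta$ solves $\hat E_S\hat r(Y-\hat m)=0$. Then $\mathcal E=R_1(\dot gr)R_2(r)/(E_Sr^2\dot g)^2$.*

*For the remaining parts, assume that $v=\sigma^2\dot g$, that $\Sigma$ is nonsingular and that $A$ has rank $d$.*

*(iii)* **Reversal for PAD.** *Let $c_P=\sigma^2\inf r\cdot\inf\{(r+\kappa)\dot g\}>0$. If PAD uses the fits of Algorithm 1, then*
$$\mathcal E_{\rm PAD}=\sigma^2{\rm tr}\{\Omega R_1(\dot g\Psi)\}\ge c_P(K-d).$$
*If moreover $g$ is the identity, then*
$$\begin{aligned}n^2\{{\rm MSE}(\hat\mu_{\rm PAD})-{\rm MSE}(\hat\mu_{\rm ML})\}&\to-\mathcal E_{\rm PAD},\\ n^2\{{\rm MSE}(\hat\mu^J_{\rm PAD})-{\rm MSE}(\hat\mu^J_{\rm ML})\}&\to+\mathcal E_{\rm PAD}.\end{aligned}$$
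*For any link and any other smooth consistent fit of $\gamma$, including balancing, the excess of PAD is at least $c_P(K-2d)$.*

*(iv)* **A repair.** *Use the fits of Algorithm 1, fix $\lambda>0$, and multiply the term (2) by $\hat G/(\hat G+\lambda)$, where $\hat G=\hat b^\top\hat\Omega\hat b$. The result is a smooth DR estimator with $\mathcal E=0$. Consider a law with correct OR, $v=\sigma^2\dot g$ and possibly wrong PS, at which the regularity conditions of Lyu and Liu hold. There its asymptotic variance is at most that of $\hat\mu_{\rm ML}$, and exceeds that of PAD by at most $\sigma^2\lambda/4$.*

Part (iii) answers the opening question. For linear outcomes, PAD does have a second-order advantage when both models are correct. It obtains this advantage through a bias of order $1/n$ at nearby laws where only the PS model is correct.

## 4 Examples with many covariates

### 4.1 The cost of an irrelevant covariate

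Take the identity link and $v=1$. Let $\chi=E_Sr^2$, so that $n/\chi$ is the usual effective sample size. Append to $X$ a bounded standardized covariate that is independent of everything else and has the same law in both populations. All matrices in (5) and Theorem 3(i) are then block diagonal. The coefficient of $n^{-2}$ in the MSE increases by
$$\frac{\chi-1}{E_S\omega}+\chi+\kappa\quad\text{at the bound},\qquad \chi(\chi+\kappa)\quad\text{for jackknifed balancing}.$$
As $\kappa\to0$, these tend to $2\chi-1$ and $\chi^2$, while $V\to\chi$. Each such covariate then costs fewer than two observations at the bound, however poor the overlap. It costs $\chi$ observations under balancing.

### 4.2 Proportionally many Gaussian covariates

Let $X=(1,W)$ with $W\in\mathbb R^p$, take the identity link, and let the target law $N(0,I_p)$ of $W$ be known. The PS model then says that $W\sim N(\theta,I_p)$ in the source, with $\theta$ unknown, and $\chi=e^{|\theta|^2}$. Let $Y=m(W)+\epsilon$ with independent $\epsilon\sim N(0,\sigma^2)$.

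Call an estimator *exactly doubly unbiased* if it is unbiased in both of the following cases:

- the source law of $W$ is some $N(\theta',I_p)$, and $m$ is affine plus bounded;
- $m$ is affine, and the source law of $W$ has a bounded density relative to some $N(\theta',I_p)$.

**Theorem 4.** *Let $p/n\to c\in(0,1)$ with $|\theta|$ fixed, and let both models be correct. Then*
$$n\inf{\rm Var}(\hat\mu)\ \longrightarrow\ \sigma^2\,\frac{\chi e^{c}-c}{1-c},$$
*where the infimum is over exactly doubly unbiased estimators. The limit is attained by estimators that do not depend on $\theta$, $m$ or $\sigma$.*

As $c\to0$, the limit equals $\sigma^2\{\chi+(2\chi-1)c+O(c^2)\}$, in agreement with Section 4.1. For every $c>0$ it exceeds the semiparametric bound $\sigma^2\chi$. Variance inflation is therefore unavoidable in this class.

## 5 Discussion

When both models are correct, the classical likelihood-based estimator is second-order optimal after bias correction. Other methods may still be preferable under misspecification, and Theorems 2 and 3 give the price of that protection.

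Our results concern squared error, and we have not examined their finite-sample accuracy by simulation. Attainment in Theorem 1 requires a correct variance function. Theorem 4 relies on a known Gaussian target and on exact unbiasedness. Whether its limit persists under approximate unbiasedness, and what replaces it for an unknown target law, remain open.

## Appendix: Asymptotic justification

### A.1 Technical lemmas

Write $O_1,\dots,O_{n+N}$ for the observations, and let $s(O_i)$ be the relevant component of a score $s$. Put
$$L(s)=\sum_is(O_i),\qquad U(s,s')=n^{-1}\sum_{i\ne j}s(O_i)s'(O_j).$$
For bounded scores, $EL(s)^2=n\langle s,s\rangle$ and
$$E\,U(s,s')U(u,u')=\langle s,u\rangle\langle s',u'\rangle+\langle s,u'\rangle\langle s',u\rangle+O(n^{-1}).\tag{A1}$$
Norms of bilinear forms are Hilbert–Schmidt norms, and $a^{\otimes2}=aa^\top$.

**Lemma A1.** *Each of $\mathcal X_0,\mathcal X_1,\mathcal Y_0,\mathcal Y_1$ has an orthonormal basis of bounded scores. Moreover,*
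$$\sum_j(E_Th\ell_{x_j})^{\otimes2}=R_1(h),\qquad \sum_k(E_Shf_{y_k})^{\otimes2}=R_2(h),\qquad \|H\|^2_{\mathcal X_0\times\mathcal Y}+\|H\|^2_{\mathcal X_1\times\mathcal Y_0}=D.$$

*Proof.* Since $r(1-\omega)=\kappa\omega$, for $x\in\mathcal X$ and $y\in\mathcal Y$ we have
$$\langle x,(-\omega h,(1-\omega)h)\rangle=E_S\omega h\ell_x,\qquad \langle y,(\epsilon h/v,0)\rangle=E_Shf_y/v.$$
It follows that
$$\mathcal X_1=\{(-\omega\ell,(1-\omega)\ell):E_S\omega\ell X=0\},\qquad \mathcal Y_1=\{(\epsilon f/v,0):E_S\dot gXf/v=0\}.$$
The projections onto these spaces take weighted regression residuals of $\ell_x$ and $f_y$, so they preserve boundedness. This gives the bases.

The map $x\mapsto\ell_x$ is an isometry from $\mathcal X_1$ onto the complement of ${\rm span}(X)$ in $L^2(\omega P_S)$. In that space, $E_Th\ell$ is the inner product of $\ell$ with $(r+\kappa)h$. Parseval's identity gives $R_1$. The same argument in $L^2(v^{-1}P_S)$, with $vh$ and ${\rm span}(\dot gX)$, gives $R_2$.

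Let $\phi_\gamma$ be the centered version of $I_1^{-1}(-\omega X,(1-\omega)X)$, and let $\phi_\alpha=(I_2^{-1}\dot gX\epsilon/v,0)$. Their coordinates lie in $\mathcal X_0$ and $\mathcal Y_0$, respectively. The means removed in centering are $-e_1$ and $\kappa e_1$, where $e_1$ is the first unit vector. Their Gram matrices are therefore $I_1^{-1}-(1+\kappa)e_1e_1^\top$ and $I_2^{-1}$.

For $x\in\mathcal X_0$ we have $\ell_x=X^\top\langle\phi_\gamma,x\rangle$, and $H(x,\cdot)$ has squared norm $E_Sr^2v\ell_x^2$ on $\mathcal Y$. Summing over a basis gives the first two terms of (5). For $y\in\mathcal Y_0$ we have $f_y=\dot gX^\top\langle\phi_\alpha,y\rangle$, which gives the third. ∎

**Lemma A2.** *Let $s$ be a bounded score in $\mathcal X_0\oplus\mathcal Y$, respectively $\mathcal X\oplus\mathcal Y_0$. There is a path $Q_t$ in $\mathcal M_{\rm PS}$, respectively $\mathcal M_{\rm OR}$, such that $q_t=dQ_t/dP$ is infinitely differentiable in $L^\infty$, with $q_0=1$ and $\dot q_0=s$.*

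*Proof.* Write $s=x+y$. Tilt the two covariate laws by $e^{tx_S}$ and $e^{tx_T}$, and multiply the conditional density of $Y$ by $1+ty_S$. The density ratio becomes proportional to $re^{t\ell_x}$, which settles the first case. In the second case $f_y=\dot gX^\top\zeta$ for some $\zeta$. Add
$$\{g(X^\top(\alpha_0+t\zeta))-m-tf_y\}\epsilon/v=O(t^2)$$
to the conditional factor. The regression function becomes $g(X^\top(\alpha_0+t\zeta))$. ∎

**Lemma A3.** *Let $\hat\mu$ be doubly unbiased with ${\rm MSE}=O(n^{-1})$, and let $R=\hat\mu-\mu-L(\phi)/n$. Then*
$${\rm MSE}(\hat\mu)=V/n+ER^2+o(n^{-2}).\tag{A2}$$
*If also $ER^2=O(n^{-2})$, then $E\{nR\,U(s,s')\}\to H(s,s')$ for bounded $s,s'$ in the same tangent space.*

*Proof.* Take a path from Lemma A2. Let $\Lambda_t=\prod_iq_t(O_i)$, and let $\beta_n(h)$ be the bias of $\hat\mu$ at $Q_{h/\sqrt n}$. We have
$$E\Lambda_t\Lambda_{t'}=\{1+E_S(q_t-1)(q_{t'}-1)\}^n\{1+E_T(q_t-1)(q_{t'}-1)\}^N.$$
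Set $t=h/\sqrt n$ and $t'=h'/\sqrt n$. Every derivative of this expression in $(h,h')\in[-1,1]^2$ is bounded uniformly in $n$. Hence $\partial_h^k\Lambda_{h/\sqrt n}$ is bounded in $L^2(P)$. By Cauchy–Schwarz, $\|\beta_n^{(k)}\|_\infty=O(n^{-1/2})$ on $[-1,1]$ for each $k\geq1$.

Taylor's formula and equivalence of norms on polynomials give, for $0<a\le1$ and $j<k$,
$$|\beta_n^{(j)}(0)|\le C_k\{a^{-j}\|\beta_n\|_\infty+a^{k-j}\|\beta_n^{(k)}\|_\infty\}.$$
Choose $a=n^{-\varepsilon/4}$ and $k>2+4/\varepsilon$. By (4), both $\beta_n'(0)$ and $\beta_n''(0)$ are $o(n^{-3/2})$.

By (3), $E(R\Lambda_t)-\beta_n(\sqrt n\,t)$ is a smooth function of $t$, free of $n$, equal to $t^2H(s,s)/2+O(t^3)$. Differentiating once and twice at zero gives
$$E\{RL(s)\}=o(n^{-1}),\qquad E[R\{L(\ddot q_0)+nU(s,s)\}]=H(s,s)+o(1).$$
The score $\phi$ is the sum of a bounded score in $\mathcal Y$ and one in $\mathcal X$. The first relation therefore holds for $\phi$, which proves (A2). If $ER^2=O(n^{-2})$, then $E\{RL(\ddot q_0)\}=O(n^{-1/2})$. Polarization proves the last claim. ∎

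**Lemma A4.** *For a smooth DR estimator, $E_Q\hat\mu^J=T(Q)+O(n^{-2})$ uniformly for $Q$ near $P$. Also $T''=H$ on each tangent space. In $L^2(P)$, for a constant $B$,*
$$\hat\mu-\hat\mu^J=\frac Bn+O(n^{-3/2}),\qquad \hat\mu^J=\mu+\frac{L(\phi)}n+\frac1{2n^2}\sum_{i\neq j}k(O_i,O_j)+O(n^{-3/2}),\tag{A3}$$
*where $k$ is the bounded kernel of $T''$, centered in each argument.*

*Proof.* Under $Q$, write $\hat z-z(Q)=n^{-1}\sum_i\eta(O_i)$, where $\hat z=z(\hat P)$. Here $\eta=\xi-E_{Q_S}\xi$ on the source and $\eta=\kappa(\xi-E_{Q_T}\xi)$ on the target. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr(\|\hat z-z(Q)\|>t)\le2e^{-nt^2/C}$. Since $\hat\mu^J=O(n)$ always, we may ignore the event that $\hat z$ leaves a small ball.

Expand $F$ to third order. Only terms with three equal indices contribute to the mean of the cubic term. Thus
$$E_Q\hat\mu=T(Q)+B(Q)/n+O(n^{-2}),\qquad B(Q)=\tfrac12(E_{Q_S}+\kappa^{-1}E_{Q_T})F''(z(Q))[\eta,\eta].$$
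Deleting source observation $i$ moves $\hat z$ by $-\{\xi(O_i)-\hat E_S\xi\}/(n-1)$. These increments average to zero, as do the target increments. A second-order expansion therefore gives
$$\hat\mu-\hat\mu^J=B(\hat P)/n+O(n^{-2}).$$
Now $B(\hat P)$ consists of sample averages of functions with two bounded derivatives in $(\hat E_S\xi,\hat E_T\xi)$. Expanding in these two means shows that $B(\hat P)-B(Q)$ is a centered sample average plus a term of order $n^{-1}$ in $L^2(Q)$. This proves the bias claim and the first part of (A3).

At $P$, the functional $T$ has gradient $F'[\eta]$ and Hessian kernel $k(o,o')=F''[\eta(o),\eta(o')]$. Compare its expansion with (3) along the paths of Lemma A2. First-order terms give $F'[\eta]=\phi$, because the tangent spaces span all scores. Second-order terms then give $T''=H$ on each tangent space. Finally, the diagonal part of the quadratic term of $F(\hat z)$ is $B(P)/n+O(n^{-3/2})$ in $L^2$, and the jackknife removes it. ∎

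**Lemma A5.** *Suppose (1) uses smooth fits $\tilde r_Q,\tilde m_Q$, each correct on its own model. Let $\tilde\ell_s,\tilde f_s$ be the derivatives of $\log\tilde r_Q$ and $\tilde m_Q$ at $P$. For $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$T''(x,y)=E_T\ell_xf_y-E_T(\ell_x-\tilde\ell_x)(f_y-\tilde f_y).\tag{A4}$$
*In particular, $\mathcal E(\hat\mu_{\rm ML})=0$.*

*Proof.* We have $T(Q)-\mu(Q)=-E_{Q_S}(\tilde r_Q-r_Q)(\tilde m_Q-m_Q)$. The first factor vanishes along $\mathcal Y$, and the second along $\mathcal X$. The mixed derivative is therefore (A4).

Differentiating Steps 1 and 2 of Algorithm 1 shows that the gradients of the two fits are $\phi_\gamma$ and $\phi_\alpha$. These lie in $\mathcal X_0$ and $\mathcal Y_0$. So $\tilde\ell_x=\tilde f_y=0$ for $(x,y)\in\mathcal X_1\times\mathcal Y_1$, and (A4) vanishes there. ∎

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1(i).* It suffices to consider subsequences along which $n^2({\rm MSE}-V/n)$ is bounded above. Lemma A3 applies along such a subsequence, and (A2) gives $ER^2=O(n^{-2})$.

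Take finitely many pairs $(x,y)$ from the bases of Lemma A1, with $x\in\mathcal X_0$ or $y\in\mathcal Y_0$ in each pair. Each pair lies in a single tangent space. By (A1), the variables $U(x,y)$ are asymptotically orthonormal. Bessel's inequality and Lemma A3 give
$$\liminf n^2ER^2\ge\sum H(x,y)^2.$$
By Lemma A1, the supremum of these sums is $D$. Apply (A2). ∎

*Proof of Theorems 2(i) and 1(ii).* By Lemma A4, $\hat\mu^J$ is doubly unbiased, and its remainder satisfies $n^2ER^2\to\frac12\|T''\|^2$. The form $T''$ equals $H$ outside $\mathcal X_1\times\mathcal Y_1$ and its transpose. Also $H$ vanishes on $\mathcal X\times\mathcal X$ and $\mathcal Y\times\mathcal Y$. Hence $\frac12\|T''\|^2=D+\mathcal E$. Apply (A2) and Lemma A5. ∎

*Proof of Theorem 1(iii).* The average of the two estimators is doubly unbiased. Its MSE is the average of their MSEs minus $\frac14E(\hat\mu-\hat\mu^J_{\rm ML})^2$. Apply part (i). ∎

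*Proof of Theorem 2(ii).* The bias claim follows from Lemma A4. The difference in MSE is
$${\rm MSE}(\hat\mu^J)-{\rm MSE}(\hat\mu^J_{\rm ML})+2E(\hat\mu^J-\hat\mu^J_{\rm ML})(\hat\mu-\hat\mu^J).$$
In the last term, the first factor has mean $O(n^{-2})$ and $L^2$ norm $O(n^{-1})$. The second is $B/n+O(n^{-3/2})$ in $L^2$. The term is thus $O(n^{-5/2})$. ∎

*Proof of Theorem 2(iii).* The functional $T-T_{\rm ML}$ has zero gradient at $P$. Its gradient at $(1+ts)P$ is therefore $t$ times the representer of $(T''-T''_{\rm ML})(s,\cdot)$, up to $O(t^2)$ uniformly. So $\nu(s)$ is the squared norm of this representer. The form $T''-T''_{\rm ML}$ equals $T''$ on $\mathcal X_1\times\mathcal Y_1$ and its transpose, and vanishes elsewhere. Sum its squared entries by rows or by columns. ∎

### A.3 Proof of Theorem 3

Throughout, $x\in\mathcal X_1$ and $y\in\mathcal Y_1$.

*(i).* If only the PS fit changes, (A4) gives $T''(x,y)=\dot\gamma(x)^\top E_SrXf_y$, where $\dot\gamma$ is the derivative of that fit. By consistency, its gradient differs from $\phi_\gamma$ by a vector with coordinates in $\mathcal X_1$. Hence $\sum_j\dot\gamma(x_j)^{\otimes2}=\Delta_\gamma$, and Lemma A1 gives the first formula. The second follows in the same way from $T''(x,y)=\dot\alpha(y)^\top E_T\dot gX\ell_x$.

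For balancing, differentiation gives $\dot\gamma(x)=M^{-1}E_TX\ell_x$. If $v\propto\dot g$, then $R_1(X)$ and $R_2(rX)$ have the same null space, namely $\{a:rX^\top a\in{\rm span}(X)\}$. Zero excess means $R_2(rX)M^{-1}R_1(X)=0$. Then $a^\top M^{-1}a=0$ on their common range, so that range is trivial. Multiplication by $r$ thus preserves ${\rm span}(X)$. The functions $1,r,\dots,r^d$ are then linearly dependent, so $r$ takes at most $d$ values.

*(ii).* Here $\tilde\ell_x=0$ and $\tilde f_y=\dot gr\,(E_Srf_y)/E_Sr^2\dot g$. Apply (A4) and Lemma A1.

*(iii).* The centering of $\Psi$ makes $b$ vanish on $\mathcal M_{\rm PS}$, while $e$ vanishes on $\mathcal M_{\rm OR}$. With the fits of Algorithm 1, their derivatives are $\dot b(x)=-E_T\dot g\Psi\ell_x$ and $\dot e(y)=E_S\Psi f_y$. Therefore
$$T''(x,y)=(E_T\dot g\Psi\ell_x)^\top\Omega\,(E_S\Psi f_y).\tag{A5}$$
We have $R_2(\Psi)=\sigma^2\Sigma-AI_2^{-1}A^\top$, $\Omega A=0$ and $\Omega\Sigma\Omega=\Omega$. These give the formula for $\mathcal E_{\rm PAD}$.

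Write $\Omega=\sum_{i\le K-d}\beta_i\beta_i^\top$, where the functions $h_i=\Psi^\top\beta_i$ are orthonormal and orthogonal to $X$ in $L^2(\dot gP_S)$. The functionals $y\mapsto E_Sh_if_y$ are orthogonal with norm $\sigma$. For a unit vector $h$ in the span of the $h_i$, the function $\ell=\dot gh/\omega$ defines an element of $\mathcal X_1$. Testing against it gives
$$R_1(\dot gh)\ge\frac{\{E_S(r+\kappa)\dot g^2h^2\}^2}{E_S\,r^{-1}(r+\kappa)\dot g^2h^2}\ge c_P/\sigma^2.$$
So (A5) has $K-d$ squared singular values of size at least $c_P$. Another fit of $\gamma$ leaves (A5) unchanged on $\{x:\dot\gamma(x)=0\}$, and is thus a perturbation of rank at most $d$. Interlacing of singular values gives the bound $c_P(K-2d)$.

For the identity link, condition on all covariates. Apart from exponentially unlikely events,
$$\hat\mu_{\rm ML}=\hat E_S(\hat r+X^\top\hat a)Y,\qquad \hat\mu_{\rm PAD}=\hat\mu_{\rm ML}+\hat E_S\hat\Psi^\top\hat\beta\,Y,$$
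where $\hat a$ and $\hat\beta$ depend only on covariates. Since $\hat A^\top\hat\beta=0$, the conditional means agree. The conditional variances differ by
$$\sigma^2n^{-1}(2\hat b^\top\hat\beta+\hat\beta^\top\hat\Sigma\hat\beta)=-\sigma^2n^{-1}\hat b^\top\hat\Omega\hat b.$$
The gradient of $b$ lies in $\mathcal X_1$. Hence $n^{1/2}\hat b$ has limiting mean zero and covariance $R_1(\Psi)$, with bounded higher moments. This proves the first limit. The second is Theorem 2(i).

*(iv).* The modified correction vanishes on both models and is of fourth order at $P$. Hence $\mathcal E=0$. Under a correct OR model, the constraint $A^\top\beta=0$ makes it asymptotically equivalent to $\pi\hat E_S\Psi^\top\beta\,\epsilon$, where $\pi=G/(G+\lambda)$. The outcome part of the influence function of $\hat\mu_{\rm ML}$ is $(\tilde r+X^\top a)\epsilon$ for some vector $a$. The asymptotic variance therefore changes by $-\sigma^2G(2\pi-\pi^2)\le0$. PAD is the case $\pi=1$, and the difference is $\sigma^2G\lambda^2/(G+\lambda)^2\le\sigma^2\lambda/4$. ∎

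### A.4 Proof of Theorem 4

*Step 1: preliminaries.* Put $\delta=-\bar W$, $Z_i=W_i-\bar W$ and $\tau^2=1-1/n$. The $Z_i\sim N(0,\tau^2I)$ are jointly independent of $\delta$. We have $|\delta|^2\to t=|\theta|^2+c$ in probability, and $Ee^{C|\delta|^2}$ is eventually bounded for every $C$. We condition on $\delta$ and take limits along $|\delta|^2\to t$.

In this proof, inner products and norms of functions refer to the law of $Z_1$, and $\Pi$ projects onto the complement of the affine functions. Let $\rho$ be the density of the shifted target $N(\delta,I)$ relative to that law. Put
$$u_0(z)=e^{(\delta^\top z-|\delta|^2/2)/\tau^2}-1-\delta^\top z/\tau^2,\qquad J=e^t-1-t.$$
Since $p/n^2\to0$, Gaussian integration gives
$$\Pi u_0=u_0,\qquad \|u_0\|_2^2\to J,\qquad \|\Pi\rho-u_0\|_2\to0,\qquad \|\rho\|_4\le Ce^{C|\delta|^2}.$$

Let $\mathsf H$ be the least squares hat matrix, and let $S=\sum_iZ_iZ_i^\top$. The least squares estimate of $\mu$ has weights $w^0_i=n^{-1}+\delta^\top S^{-1}Z_i$. The inverse Wishart mean gives
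$$nE|w^0|^2=1+\frac{n|\delta|^2}{n-p-2}\to1+\frac t{1-c}.$$
The matrix $S-Z_1Z_1^\top/\tau^2$ is Wishart with $n-2$ degrees of freedom and independent of $Z_1$. The Sherman–Morrison formula and rotation invariance give
$$\bar w(z):=nE(w_1^0\mid Z_1=z)=1+\delta^\top\psi_n(z),\qquad \psi_n(z)=z\,E\frac{n}{\zeta+|z|^2/\tau^2},$$
$$(1-\mathsf H_{11})^{-1}=\tau^{-2}\{1+|Z_1|^2/(\tau^2\zeta)\},\tag{A6}$$
where $\zeta$ is chi-squared with $n-p-1$ degrees of freedom and independent of $Z_1$. The scalar factor in $\psi_n$ is bounded and tends to one in $L^4$. Also $\|\nabla\psi_n\|_{\rm op}\le C$ and $|\psi_n|\le C\sqrt n$. Since $\rho-\bar w$ is orthogonal to affine functions, it follows that
$$\|\rho-\bar w-u_0\|_2\to0.\tag{A7}$$

Let $\mathbf u_0=(u_0(Z_i))_i$, and rotate $\delta$ onto the first axis. Then $\mathbf u_0$ depends only on the first covariate. After projecting out that covariate and the intercept, the other covariates span a uniformly random subspace of dimension $p-1$ in a space of dimension $n-2$. Together with the law of large numbers, this gives
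$$n^{-1}E|(I-\mathsf H)\mathbf u_0|^2\to(1-c)J.\tag{A8}$$

*Step 2: lower bound.* We may take $\hat\mu$ to be symmetric in the observations and of finite variance. Put $w_i=E(\hat\mu\epsilon_i\mid W_1,\dots,W_n)/\sigma^2$. Bessel's inequality gives ${\rm Var}(\hat\mu)\ge\sigma^2E|w|^2$ unconditionally.

Differentiate unbiasedness along $m+af$ at $a=0$. This is permitted because the likelihood ratios are differentiable in $L^2$. We obtain $E\sum_iw_if(W_i)=E_Tf$ in two cases: for affine $f$ under every source law with bounded relative density, and for bounded $f$ under every $N(\theta',I)$. Completeness of the order statistics in the first case, and of the sufficient statistic $\bar W$ in the second, gives
$$\mathsf Hw=w^0,\qquad nE(w_1\mid Z_1,\delta)=\rho(Z_1).\tag{A9}$$
Hence $|w|^2=|w^0|^2+|w-w^0|^2$. Given $\delta$,
$$\langle\rho-\bar w,u_0\rangle=E\,(w-w^0)^\top(I-\mathsf H)\mathbf u_0.$$
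By Cauchy–Schwarz, (A7) and (A8), $\liminf nE|w-w^0|^2\ge J/(1-c)$. Fatou's lemma now gives the lower bound, because
$$1+\frac{t+J}{1-c}=\frac{e^t-c}{1-c}=\frac{\chi e^c-c}{1-c}.$$

*Step 3: an exactly unbiased construction.* We correct least squares by leave-one-out residuals, a device going back to Mickey (1959). For a function $u$ to be chosen, take the estimator $\sum_iw_iY_i$ with
$$w=w^0+n^{-1}(I-\mathsf H)\tilde{\mathbf u},\qquad \tilde u_i=u(Z_i)/(1-\mathsf H_{ii}).$$
The first condition in (A9) holds automatically. Let $\mathcal Kf(z)$ be the conditional mean, given $Z_1=z$, of the least squares prediction of $f(Z_1)$ from the other points. Then
$$E\sum_iw_if(Z_i)=\langle\bar w,f\rangle+\langle u,f-\mathcal Kf\rangle.\tag{A10}$$

For $j\ne1$ we have $Z_j=\tilde Z_j-y$, where $y=z/(n-1)$ and the recentered points $\tilde Z_j\sim N(0,\tilde\tau^2I)$ are independent of $Z_1$. Consequently
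$$\mathcal Kf(z)=a(y)+z^\top b(y)/\tau^2,\qquad a(y)=Ef(\tilde Z_2-y),\qquad b(y)=E\psi_{n-1}(\tilde Z_2)f(\tilde Z_2-y).$$
For a matrix $\Gamma$ of unit Frobenius norm, moving the derivative onto the Gaussian density gives
$${\rm div}(\Gamma b)(y)=E\big[\{{\rm div}(\Gamma\psi_{n-1})(\tilde Z_2)-\tilde Z_2^\top\Gamma\psi_{n-1}(\tilde Z_2)/\tilde\tau^2\}f(\tilde Z_2-y)\big].$$
By Gaussian integration by parts, the term in braces has second moment at most
$$E|\Gamma\psi_{n-1}|^2/\tilde\tau^2+E\|\Gamma\nabla\psi_{n-1}\|_F^2\le C.$$
Treating $a$ in the same way yields $|\nabla a(y)|^2+\|\nabla b(y)\|_F^2\le CEf^2(\tilde Z_2-y)$.

Now apply the Gaussian inequalities
$${\rm Var}\,h\le\|\nabla h\|_2^2,\qquad \big\||z|h\big\|_2^2\le2p\|h\|_2^2+4\|\nabla h\|_2^2$$
to $a-Ea$ and to the coordinates of $b-Eb$, as functions of $z$. Since $y=z/(n-1)$, we obtain
$$\|\Pi\mathcal Kf\|_2^2\le Cp\,n^{-2}\|f\|_2^2.$$
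So $\mathcal K_0=\Pi\mathcal K$ has norm $O(n^{-1/2})$. It annihilates affine functions, because $\mathcal K$ fixes them. For large $n$, define
$$u=(I-\mathcal K_0^*)^{-1}(\rho-\bar w).$$
Then $\Pi u=u$, and (A10) equals $\langle\rho,f\rangle$. Both conditions in (A9) hold. The estimator is thus exactly doubly unbiased, with integrability supplied by Step 4.

*Step 4: its variance.* By (A7), $\|u-u_0\|_2\to0$. The bound on $\psi_{n-1}$ gives
$$|\mathcal K_0^*u(Z_2)|\le E\{(1+C\sqrt n|Z_1|)\,|u(Z_1)|\mid Z_2\}.$$
Conditional expectation between two Gaussian vectors with coordinatewise squared correlation at most $1/6$ is a contraction from $L^{3/2}$ to $L^4$ (Nelson, 1973). Here the correlation is $-1/(n-1)$. With Hölder's inequality, this gives $\|u\|_4\le Cne^{C|\delta|^2}$.

By (A6), $(1-\mathsf H_{11})^{-1}$ tends to $(1-c)^{-1}$ in every $L^q$, and exceeds twice this limit with exponentially small probability. Use the $L^4$ bound on that event and $L^2$ convergence off it. This gives
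$$E\{\tilde u_1-u_0(Z_1)/(1-c)\}^2\to0.$$
By (A8), $nE|w-w^0|^2\to J/(1-c)$. The same estimates give $nE(|w|^2\mid\delta)\le Ce^{C|\delta|^2}$, so we may integrate over $\delta$. When $m$ is affine the variance equals $\sigma^2E|w|^2$, and the lower bound is attained. ∎
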